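# A Short Proof of the Regret Bound for Corruption-Robust Optimistic MLE

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider model-based reinforcement learning (RL) against an adversary who alters the transitions. Ye, He, Gu and Zhang (2024) introduced the algorithm CR-OMLE for this problem. Their main theorem bounds its regret by $\tilde{\mathcal O}(\sqrt T+C)$, for $T$ episodes and total corruption $C$. We give a short proof with explicit constants. The confidence sets come from one inequality for the square root of the likelihood ratio, so no bound on that ratio is needed. The total uncertainty is compared with the eluder dimension by sampling the episodes at random, which works for arbitrary weights. We also show that when the model class couples different stages, the likelihood must be maximized stage by stage, as the original analysis implicitly assumes. Maximizing it jointly can give linear regret.

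## 1 Introduction

A model-based RL agent estimates the dynamics of its environment and plans with the estimate. An adversary who tampers with a few transitions can therefore influence many later decisions. A robust algorithm should pay for this tampering only through an additive term in its regret.

Ye et al. (2024, Theorem 4.1) obtain such a guarantee by giving uncertain samples less weight in maximum likelihood estimation (MLE). Their regret bound is

$$
\tilde{\mathcal O}\Big(H\log B\sqrt{T\log|\mathcal M|\cdot \mathrm{ED}}+CH\cdot \mathrm{ED}\Big). \tag{1}
$$

Here $H$ is the horizon, $\mathcal M$ is the model class, $B$ bounds its likelihood ratios, and $\mathrm{ED}$ is its eluder dimension in total variation (TV).

Their proof has two long parts. The first estimates the mean and variance of the corrupted log-likelihood, compares several divergences, and applies Freedman's inequality. The second sorts both the samples and the corruption level into dyadic ranges, controls the weights in each range, and partitions each range into independent sequences. In this paper, we replace both parts by short direct arguments.

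**Contributions.**

- We prove (1) from first principles, citing only the inequalities of Ville and Azuma–Hoeffding. The proof has no variance estimate, KL divergence, dyadic decomposition or partition into independent sequences.
- We remove the bounded-ratio assumption. The factor $\log B$ can be replaced by $1$, both in the parameters and in the bound.
- We settle the scope of the theorem. For classes that are products over stages, we analyze the printed algorithm with its printed parameters. For all other finite classes, we prove the same bound with the stagewise MLE. We show that the printed joint MLE can fail on such classes.

**Notation.** We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$, and $z=(x,a)$ for a state-action pair. Distributions are identified with their densities under a common measure, and $\mathrm{TV}(p,m)=\frac12\int|p-m|$. The notation $\tilde{\mathcal O}$ hides only constants and logarithmic factors in $T$, $H$ and $1/\delta$.

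## 2 Related Work

**Corruption-Robust Bandits and RL.** He et al. (2022) developed uncertainty weighting for linear bandits, and Ye et al. (2023) extended it to general function classes. The closest work is Ye et al. (2024), which contains the only proof of (1) that we know. The algorithm and the bound are theirs. We also keep their three-step outline, their induction over nested confidence sets, and their split of the samples according to whether the weight equals one.

**Model-Based RL.** Analyzing the MLE through the square root of the likelihood ratio is classical (Wong and Shen, 1995; Zhang, 2006). It is also standard in RL without corruption (Agarwal et al., 2020; Liu et al., 2023). Our observation is that this method accommodates weights and corruption at almost no cost.

**Eluder Dimension.** Russo and Van Roy (2013) introduced this dimension, together with a pigeonhole argument that distributes samples among independent sequences. Wang et al. (2020) applied the argument to sums of sensitivities. Weighted bounds like our Lemma 4.7 appear in Ye et al. (2023, Lemma 5.1), Zhao et al. (2024) and Jia et al. (2024, Lemma D.5). The pigeonhole argument remains in use (Bakhtiari et al., 2026). We instead adapt the deletion method for finding independent sets in graphs (Alon and Spencer, 2016, Chapter 3). We have not seen that method used for this lemma.

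## 3 Preliminaries

An episodic Markov decision process has states $\mathcal X$, actions $\mathcal A$, horizon $H$ and known rewards. A model $M$ specifies transition kernels $P_M^h(\cdot|z)$ for $h\in[H]$. The agent knows a finite class $\mathcal M$, with $|\mathcal M|\ge2$, that contains the true model $M_*$. We write $P_*^h=P_{M_*}^h$. The class is a *product* if it consists of all ways of choosing one kernel for each stage from sets $\mathcal M^1,\dots,\mathcal M^H$.

Let $V_M^h$ be the optimal value function of $M$, and let $V_\pi^h$ be the value of policy $\pi$ under $M_*$. Rewards are normalized so that all values lie in $[0,1]$. Values at stage $H+1$ are zero.

**Online Learning.** Episode $t$ starts at an arbitrary state $x_t^1$, and the agent follows a policy $\pi_t$. After seeing $z_t^h=(x_t^h,a_t^h)$ and the past, the adversary chooses the law $P_t^h$ of $x_t^{h+1}$. Let $\mathcal F_t^h$ be the history just before $x_t^{h+1}$ is drawn, including this choice. The regret is

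$$
\mathrm{Reg}(T)=\sum_{t=1}^T\big[V_{M_*}^1(x_t^1)-V_{\pi_t}^1(x_t^1)\big].
$$

**Definition 3.1 (Corruption Level).** Let $c_t^h$ be the least number such that, pointwise,

$$
|P_t^h-P_*^h(\cdot|z_t^h)|\le c_t^h\,P_*^h(\cdot|z_t^h).
$$

The corruption level is at most $C$ if $\sum_{t=1}^T c_t^h\le C$ almost surely for every $h$.

**Definition 3.2 (TV-Eluder Dimension).** Let $\mathcal G^h$ consist of the functions $z\mapsto\mathrm{TV}(P_M^h(\cdot|z),P_{M'}^h(\cdot|z))$ with $M,M'\in\mathcal M$. A sequence $z_1,\dots,z_n$ is *$\epsilon$-independent at stage $h$* if for each $i$ there is an $f\in\mathcal G^h$ with

$$
\sum_{j<i}f(z_j)^2\le\epsilon^2<f(z_i)^2.
$$

The dimension $\mathrm{ED}(\mathcal M,\epsilon_0)$ is the greatest length of such a sequence over all $h$ and all $\epsilon\ge\epsilon_0$. By convention it is at least $1$.

This is the usual definition, with the quantifiers as they are used in the proofs of Ye et al. (2024).

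## 4 Online Model-based RL

We first explain how our treatment of the weights differs from the original one. We then give the algorithm, the regret bound and the steps of its proof.

### 4.1 Uncertainty Weighting Revisited

Let $p$, $m$ and $q$ be the true, candidate and corrupted laws of one transition. Suppose that $|q-p|\le cp$, and put $l=\mathrm{TV}(p,m)$. Weighting is effective when corruption enters the analysis through the product $cl$. Ye et al. (2024) extract this product from the mean and variance of $\log(m/p)$. The logarithm is unbounded, which is why they need the constant $B$. The square root gives the product directly:

$$
\mathbb E_q\sqrt{m/p}\;\le\;1-\tfrac12l^2+\tfrac32cl. \tag{2}
$$

Jensen's inequality then inserts any weight $w\in(0,1]$ into the exponent.

Weights also complicate the comparison with the eluder dimension, whose definition is unweighted. We treat them as sampling probabilities. A weighted sum over all episodes is then proportional to the mean of an unweighted sum over a random subset.

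### 4.2 Algorithm: CR-OMLE

We write $w_t^h$ for the quantity $1/\sigma_t^h$ of Ye et al. (2024). Define

$$
\begin{aligned}
l_t^h(M,M')&=\mathrm{TV}\big(P_M^h(\cdot|z_t^h),P_{M'}^h(\cdot|z_t^h)\big),\\
e_t^h(M,M')&=\Big(\sum_{s<t}w_s^h\,l_s^h(M,M')^2\Big)^{1/2},\\
L_t^h(M)&=\sum_{s<t}w_s^h\log P_M^h(x_s^{h+1}|z_s^h).
\end{aligned}
$$

Both $l_t^h$ and $e_t^h$ satisfy the triangle inequality.

**Algorithm 1 (CR-OMLE).** The inputs are $\alpha,\beta,\lambda$ and $\mathcal M_0=\mathcal M$. For $t=1,\dots,T$:

1. For each $h$, choose $\bar M_t^h\in\arg\max_{M\in\mathcal M_{t-1}}L_t^h(M)$.
2. Set $\mathcal M_t=\{M\in\mathcal M_{t-1}: L_t^h(M)\ge L_t^h(\bar M_t^h)-\beta^2\text{ for all }h\}$.
3. Observe $x_t^1$ and choose $M_t\in\arg\max_{M\in\mathcal M_t}V_M^1(x_t^1)$. Play the greedy policy $\pi_t$ of $M_t$.
4. For each $h$, set

$$
U_t^h=\max_{M\in\mathcal M_t}\frac{l_t^h(M,\bar M_t^h)}{\sqrt{\lambda+e_t^h(M,\bar M_t^h)^2}},\qquad w_t^h=\frac1{\max\{1,U_t^h/\alpha\}}. \tag{3}
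$$

If no model passes the test in line 2, keep $\mathcal M_t=\mathcal M_{t-1}$. This never happens on the event that we analyze. Note that $w_t^h$ is $\mathcal F_t^h$-measurable.

Ye et al. (2024) print line 1 with a single *joint* maximizer $\bar M_t$ of $\sum_hL_t^h$. If $\mathcal M$ is a product, then by induction so is each $\mathcal M_t$, and a joint maximizer maximizes every $L_t^h$. The two algorithms then coincide. For general classes, the proof of their Lemma 4.6 uses $L_t^h(\bar M_t)\ge L_t^h(M_*)$ separately for each $h$. Line 1 supplies this inequality, while joint maximization does not.

### 4.3 Regret Bounds

**Theorem 4.1 (Upper Bound).** Suppose that the corruption level is at most $C$, and fix $\delta\in(0,1)$ and $b\ge1$. Let $N=|\mathcal M|$ if $\mathcal M$ is a product, and $N=H|\mathcal M|$ otherwise. Set

$$
\iota=\log(N/\delta),\qquad\lambda=\log|\mathcal M|,\qquad\alpha=b\sqrt\lambda/C,\qquad\beta=5b\sqrt\iota+7\alpha C.
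$$

Then, with probability at least $1-\delta$, Algorithm 1 satisfies

$$
\mathrm{Reg}(T)\le46\,bH\sqrt{T\iota D}+45\,CHD\sqrt{\iota/\lambda},
$$

where $D=1+8\,\mathrm{ED}(\mathcal M,\sqrt{\lambda/T})\log^2(2+2T/\lambda)$.

When $C=0$, read $1/\alpha=0$ and $\alpha C=b\sqrt\lambda$.

**Remark 4.2.** Let $B\ge e$ bound the likelihood ratios, and take $b=\log B$. Since $\iota/\lambda\le1+2\log(H/\delta)$, the theorem gives (1), with no hidden dependence on $B$. For product classes, the parameters are exactly those of Ye et al. (2024). For other classes, $\beta$ has $\delta/H$ in place of $\delta$, which pays for the union bound over stages.

The condition $B\ge e$ excludes no class, because an upper bound can always be enlarged. Some such normalization is necessary (Example C.1). Taking $b=1$ gives a better bound, valid even when the ratios are unbounded.

The next result shows that (1) is false for general classes if the joint maximizer is used. It is proved in Appendix C and plays no part in the proof of Theorem 4.1.

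**Proposition 4.3 (Joint Maximization).** Fix $\delta\in(0,1)$ and $b=1$, and use the joint maximizer in line 1. There is an instance with three models, likelihood ratios at most $2$, and eluder dimension at most $16$, on which $\mathrm{Reg}(T)\ge(T-T_0)/4$ almost surely. Here $H$, $C$ and $T_0$ do not depend on $T$, and either value of $N$ may be used.

**Unknown Corruption Level.** Theorem 4.1 needs only an upper bound on the corruption. It therefore holds with a tolerance $\bar C$ in place of $C$ whenever the true level is at most $\bar C$.

### 4.4 Proof Sketch

The proof has three steps. Appendix A combines them, and Appendix B proves the lemmas.

**Step I. Regret Decomposition.** We telescope the value gap along the observed trajectories.

**Lemma 4.4 (Value Gap).** With probability at least $1-\delta/2$,

$$
\sum_{t=1}^T\big[V_{M_t}^1(x_t^1)-V_{\pi_t}^1(x_t^1)\big]\le\sum_{t,h}l_t^h(M_t,M_*)+CH+\sqrt{2TH\iota}.
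$$

**Step II. Confidence Set for Optimism.** Inequality (2) gives a likelihood bound that holds at all times. A deterministic induction then shows that the true model survives, and that $U_t^h$ controls the error of every surviving model.

**Lemma 4.5 (Weighted Likelihood).** With probability at least $1-\delta/2$, for all $t$, $h$ and $M\in\mathcal M$,

$$
L_t^h(M)-L_t^h(M_*)+e_t^h(M,M_*)^2\le4\iota+3\sum_{s<t}c_s^hw_s^h\,l_s^h(M,M_*). \tag{4}
$$

**Lemma 4.6 (Confidence Set).** On the event of Lemma 4.5, for every $t$ we have $M_*\in\mathcal M_t$ and

$$
l_t^h(M,M_*)\le\tfrac{11}3\beta\,U_t^h\qquad\text{for all }h\text{ and all }M\in\mathcal M_t. \tag{5}
$$

**Step III. Bounding the Sum of Uncertainties.** Random sampling gives the following bound, which does not depend on how the weights are chosen.

**Lemma 4.7 (Information Ratio and Eluder Dimension).** Fix $h$. For any points $z_t$, functions $f_t\in\mathcal G^h$ and weights $w_t\in[0,1]$,

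$$
\sum_{t=1}^T\frac{w_tf_t(z_t)^2}{\lambda+\sum_{s<t}w_sf_t(z_s)^2}\le D.
$$

## 5 Conclusion and Future Work

The regret bound of CR-OMLE follows from one supermartingale, one induction and one sampling argument, and it does not require bounded likelihood ratios. The proof of Lemma 4.7 applies to any class of $[0,1]$-valued functions, so it may shorten other analyses of weighted estimators. We have not revisited the offline results or the lower bounds of Ye et al. (2024). Lemma 4.5 needs each weight to be determined before the corresponding transition, so offline weights computed from the whole dataset would need a further argument.

## A Proof of Theorem 4.1

The events of Lemmas 4.4 and 4.5 hold together with probability at least $1-\delta$. We work on their intersection. Lemma 4.6 gives $M_*\in\mathcal M_t$, so $V_{M_*}^1(x_t^1)\le V_{M_t}^1(x_t^1)$. By Lemma 4.4 and (5),

$$
\mathrm{Reg}(T)\le\tfrac{11}3\beta\sum_{t,h}U_t^h+CH+\sqrt{2TH\iota}.
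$$

Fix $h$ and omit it from the notation. Lemma 4.7, applied to the pairs of models attaining the maximum in (3), gives $\sum_tw_tU_t^2\le D$. If $w_t=1$, then $U_t=\sqrt{w_t}\,U_t$. Otherwise $w_t=\alpha/U_t$, and so $U_t=w_tU_t^2/\alpha$. By Cauchy–Schwarz,

$$
\sum_tU_t\le\sum_t\sqrt{w_t}\,U_t+\frac1\alpha\sum_tw_tU_t^2\le\sqrt{TD}+\frac D\alpha.
$$

Since $\lambda\le\iota$, we have $\beta\le12b\sqrt\iota$ and $\beta/\alpha\le12C\sqrt{\iota/\lambda}$. Therefore

$$
\mathrm{Reg}(T)\le44\,bH\sqrt{T\iota D}+44\,CHD\sqrt{\iota/\lambda}+CH+\sqrt{2TH\iota}.
$$

The theorem follows because $b$, $D$ and $\iota/\lambda$ are all at least $1$. ∎

## B Proof of Supporting Lemmas

**Proof of Lemma 4.4.** Put $g_t^h=V_{M_t}^h-V_{\pi_t}^h$, which takes values in $[-1,1]$. Let $m=P_{M_t}^h(\cdot|z_t^h)$, $p=P_*^h(\cdot|z_t^h)$ and $q=P_t^h$. Since $\pi_t$ is greedy for $M_t$, the two Bellman equations give

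$$
\begin{aligned}
g_t^h(x_t^h)&=\int(m-p)V_{M_t}^{h+1}+\int(p-q)g_t^{h+1}+\int q\,g_t^{h+1}\\
&\le l_t^h(M_t,M_*)+c_t^h+g_t^{h+1}(x_t^{h+1})+\xi_t^h,
\end{aligned}
$$

where $\xi_t^h=\mathbb E[g_t^{h+1}(x_t^{h+1})\mid\mathcal F_t^h]-g_t^{h+1}(x_t^{h+1})$. Sum over $h$ and $t$, using $g_t^{H+1}=0$. The terms $c_t^h$ total at most $CH$. By Lemma D.2, with probability at least $1-\delta/2$, the terms $\xi_t^h$ total at most $\sqrt{2TH\log(2/\delta)}\le\sqrt{2TH\iota}$. ∎

**Proof of Lemma 4.5.** We first prove (2). Let $\rho=\int\sqrt{mp}$. Cauchy–Schwarz gives Le Cam's inequality

$$
2l=\int|\sqrt m-\sqrt p|\,(\sqrt m+\sqrt p)\le2\sqrt{1-\rho^2},
$$

so $\rho\le1-l^2/2$. Also, $\min\{m,p\}\le\sqrt{mp}\le(m+p)/2$ implies

$$
\int|\sqrt{mp}-p|\le\int(p-m)_++\tfrac12\int(m-p)_+=\tfrac32l.
$$

Using $|q-p|\le cp$, we obtain (2):

$$
\mathbb E_q\sqrt{m/p}=\rho+\int_{p>0}\frac{q-p}{p}\,(\sqrt{mp}-p)\le1-\tfrac12l^2+\tfrac32cl.
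$$

For $w\in(0,1]$, Jensen's inequality and $1+y\le e^y$ now give

$$
\mathbb E_q(m/p)^{w/2}\le\big(\mathbb E_q\sqrt{m/p}\big)^w\le\exp\big(\tfrac w2(3cl-l^2)\big).
$$

Fix $h$ and $M$. Applied conditionally on $\mathcal F_t^h$, this shows that

$$
W_t=\exp\Big(\tfrac12\Big[L_t^h(M)-L_t^h(M_*)+e_t^h(M,M_*)^2-3\sum_{s<t}c_s^hw_s^h\,l_s^h(M,M_*)\Big]\Big)
$$

is a nonnegative supermartingale with $W_1=1$. By Lemma D.1, it stays below $2N/\delta$ except with probability $\delta/(2N)$. In that case (4) holds for all $t$, because $2\log(2N/\delta)\le4\iota$.

Finally, (4) depends on $M$ only through $P_M^h$, and it is trivial when $P_M^h=P_*^h$. At most $H|\mathcal M|$ pairs $(h,P_M^h)$ remain. For a product class, their number is $\sum_h(|\mathcal M^h|-1)\le|\mathcal M|$. A union bound over at most $N$ pairs completes the proof. ∎

**Proof of Lemma 4.6.** From $\sqrt\lambda\le\alpha C\le b\sqrt\iota$ and $b\ge1$, we get $\beta\ge12\sqrt\lambda$ and $\beta\ge\sqrt\iota+11\alpha C$. Multiplying the second inequality by $\beta$ and using $\beta\ge5\sqrt\iota$ gives $\beta^2\ge4\iota+11\alpha C\beta$.

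Assume that the lemma holds for all $s<t$. Then $M_*\in\mathcal M_{t-1}$, which is also true when $t=1$. Fix $h$ and omit it from the notation. Any $M\in\mathcal M_{t-1}$ lies in $\mathcal M_s$ for every $s<t$. Since $w_sU_s\le\alpha$, inequality (5) bounds the last term of (4) by $11\alpha C\beta$. Hence

$$
L_t(M)-L_t(M_*)+e_t(M,M_*)^2\le\beta^2\qquad\text{for all }M\in\mathcal M_{t-1}. \tag{6}
$$

Taking $M=\bar M_t$ shows that $M_*$ passes the test at stage $h$. As $h$ was arbitrary, $M_*\in\mathcal M_t$.

Line 1 of the algorithm gives $L_t(\bar M_t)\ge L_t(M_*)$. Line 2 then gives $L_t(M)\ge L_t(M_*)-\beta^2$ for $M\in\mathcal M_t$. So (6) yields

$$
e_t(\bar M_t,M_*)\le\beta,\qquad e_t(M,M_*)\le\sqrt2\,\beta,
$$

and therefore $e_t(M,\bar M_t)\le(1+\sqrt2)\beta$. Applying the definition of $U_t$ to both $M$ and $M_*$, we conclude that

$$
\begin{aligned}
l_t(M,M_*)&\le l_t(M,\bar M_t)+l_t(M_*,\bar M_t)\\
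&\le U_t\big(2\sqrt\lambda+e_t(M,\bar M_t)+e_t(M_*,\bar M_t)\big)\\
&\le\big(\tfrac16+2+\sqrt2\big)\beta U_t\le\tfrac{11}3\beta U_t.
\end{aligned}
$$

This completes the induction. ∎

**Proof of Lemma 4.7.** Write $d=\mathrm{ED}(\mathcal M,\sqrt{\lambda/T})$ and

$$
u_t=f_t(z_t)^2\in[0,1],\qquad v_t=\lambda+\sum_{s<t}w_sf_t(z_s)^2\in[\lambda,\lambda+T].
$$

If $T\le\lambda$, the sum in the lemma is at most $1$. Assume that $T>\lambda$.

Fix $u\in[\lambda/T,1]$ and $v\ge\lambda$. Form a random set $S\subseteq[T]$ by including each $t$ independently with probability $p_t=w_tu/(2v)$. This is at most $1$, since $\lambda\ge\log2>1/2$. Call $t$ *good* if

$$
t\in S\qquad\text{and}\qquad\sum_{s\in S,\ s<t}f_t(z_s)^2\le u<u_t.
$$

The points with good indices form a $\sqrt u$-independent sequence, so there are at most $d$ good indices.

Suppose that $u_t>u$ and $v_t\le v$. The displayed sum is independent of the event $t\in S$ and has mean at most $u/2$. By Markov's inequality, $t$ is good with probability at least $p_t/2$. Taking the expected number of good indices gives

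$$
\sum_tw_t\,\mathbf 1\{u_t>u,\ v_t\le v\}\le\frac{4dv}u.
$$

Divide by $v^2$, and integrate over $u\in[\lambda/T,1]$ and $v\in[\lambda,2\lambda+2T]$. The second interval contains $[v_t,2v_t]$, on which $v^{-2}$ has integral $1/(2v_t)$. Thus

$$
\sum_t\frac{w_t(u_t-\lambda/T)_+}{2v_t}\le4d\,\log\frac T\lambda\,\log\Big(2+\frac{2T}\lambda\Big).
$$

Since $\sum_tw_t(\lambda/T)/v_t\le1$, it follows that $\sum_tw_tu_t/v_t\le D$. ∎

## C Auxiliary Results

**Proof of Proposition 4.3.** A state consists of a label in $\{1,2,3,4\}$ and the outcome of a coin toss. Each transition keeps the label and tosses a new coin. The actions are $0$ and $1$. The models are $M_*$, $A$ and $Z$. All coins are fair, except that heads has probability $3/4$ in the following cases.

| Label | Stages | Models with a biased coin |
|---|---|---|
| 1 | $2,\dots,H$ | $A$ |
| 2 | $1$ | $A$ |
| 3 | $1$ | $Z$ |
| 4 | $1$ | $M_*$ after action $0$; $A$ and $Z$ after action $1$ |

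The only nonzero reward is $1$, earned at stage 2 in the state $(4,\text{heads})$. All likelihood ratios are at most $2$. An independent sequence cannot repeat a point, so the eluder dimension is at most $16$.

Here $\lambda=\log3$ and $\alpha=\sqrt\lambda/C$. Put $n=C^3$, $H=C^5$ and $\omega=4\lambda/C$. Since $\beta^2\le144\log(3H/\delta)$, a large enough integer $C$ satisfies

$$
\omega\le1,\qquad n\omega\ge\alpha^{-2},\qquad(H-1)\omega\log\tfrac43>n+C,\qquad C\log\tfrac32>\beta^2.
$$

We always have $U_t^h\le1/(4\sqrt\lambda)$, so all weights lie in $[\omega,1]$. Forcing the outcome of a fair coin costs one unit of corruption.

The first $T_0=n+C+2$ episodes form four phases. Suppose for contradiction that $M_*$ survives all the resulting updates.

1. *One episode with label 1, with heads forced at stages $2,\dots,H$.* The weights at these stages equal $\omega$. So $A$ leads both other models by $(H-1)\omega\log\frac32>n+C$ in total log-likelihood. Each of the next $n+C$ episodes changes these leads by at most $\log2$. Thus $A$ is the joint maximizer throughout phases 2 and 3.

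2. *$n$ uncorrupted episodes with label 2.* Afterwards, $e_t^1(Z,A)^2\ge n\omega/16$.

3. *$C$ episodes with label 3, with heads forced at stage 1.* Here $M_*$ agrees with $A$, so $U_t^1\le1/\sqrt{n\omega}\le\alpha$ and $w_t^1=1$. Hence $Z$ gains $C\log\frac32>\beta^2$ over $M_*$ at stage 1. It has never been less likely than $M_*$ at any stage, so it also survives.

4. *One episode with label 1, with tails forced at stages $2,\dots,H$.* The lead of $A$ over $M_*$ falls to at most $n-(H-1)\omega\log\frac43<0$. Now $Z$ is the joint maximizer, and $M_*$ fails the test at stage 1. This is a contradiction.

So $M_*$ is removed. The total corruption is $C$ at stage 1 and $2$ at each other stage. Give all later episodes label 4, without corruption. Every remaining model selects action $1$, which costs $1/4$ per episode. ∎

If corrupted laws are required to have full support, force each coin with probability close to one. The conclusion then holds with probability close to one.

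**Example C.1 (Ratios Close to One).** Take $H=2$, $C=0$, $\delta=1/4$, and two models that differ only at stage 1. Under $M_*$, actions $0$ and $1$ give heads with probabilities $\frac12+\eta$ and $\frac12-\eta$. The other model swaps these probabilities. Heads earns reward $1$ at stage 2.

Use $b=\log B$ with the exact ratio $B=(1+2\eta)/(1-2\eta)$. For small $\eta$, we have $\beta^2\le144\iota\log^2B<\log B$. With probability $\frac12-\eta>\delta$, the first observation favors the wrong model by $\log B$, and $M_*$ is removed. The regret is then at least $2\eta(T-1)$. So (1) cannot hold with $B$ arbitrarily close to $1$.

## D Technical Lemmas

**Lemma D.1 (Ville, 1939).** Let $(W_t)_{t\ge1}$ be a nonnegative supermartingale with $W_1=1$. For every $\eta\in(0,1)$,

$$
\mathbb P\big(W_t\ge1/\eta\text{ for some }t\big)\le\eta.
$$

**Lemma D.2 (Azuma–Hoeffding; see Cesa-Bianchi and Lugosi, 2006, Appendix A).** Let $Y_1,\dots,Y_n\in[-1,1]$ be adapted to a filtration $(\mathcal H_i)_{i\ge0}$. For every $\eta\in(0,1)$, with probability at least $1-\eta$,

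$$
\sum_{i=1}^n\big(\mathbb E[Y_i\mid\mathcal H_{i-1}]-Y_i\big)\le\sqrt{2n\log(1/\eta)}.
$$
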